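# Uniqueness of Restricted Minimum $S$-Divergence Estimators under Log-Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S$-divergence test of a composite hypothesis presupposes that the null model has a single best fitting element. We determine when this holds for all positive contingency tables of all sizes, for every hierarchical log-linear hypothesis and every pair of tuning parameters. Among the divergences that discount outlying cells, it holds exactly when the model is decomposable and the divergence is a power divergence with $\lambda\ge -1/c$, where $c$ is the number of cliques. For the density power divergence under two-way independence, we find the logarithmic asymptotics of the table size at which uniqueness is first lost. Consequences for the test and two exact examples are also given.

## 1. Introduction

Hypotheses of independence, conditional independence and absence of interaction are among the most frequently tested composite hypotheses. Their likelihood theory rests on the fact that every positive table has exactly one maximum likelihood fit, however badly the hypothesis describes it. This fit is sensitive to outlying cells, which motivates minimum divergence alternatives. Their asymptotic theory near the model is well developed; see Cressie and Pardo (2000).

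Ghosh and Basu (2015) introduced the restricted minimum $S$-divergence estimator and a test of composite hypotheses based on it. Their theory also covers distributions outside the null model, and in particular gives a power approximation at fixed alternatives. It is expressed through *the* restricted best fitting parameter. Since log-linear models are not convex, we ask for which hypotheses and tuning parameters this parameter is well defined.

The closest earlier results concern the Rényi divergence, which has the same minimizers as the power divergence with index $\lambda$. For mutual independence of $c$ variables, Tomamichel and Hayashi (2018) proved uniqueness when $\lambda>-1/c$; they also treated Markov chains of three variables. Uniqueness under mutual independence for $-1/c\le\lambda<0$ also follows from the multilinear Perron–Frobenius theorem of Friedland et al. (2013). For two variables, Lapidoth and Pfister (2019) proved convexity for $\lambda\ge-1/2$ and used a symmetric table to show that it fails below this value. We know of no classification for general hierarchical models, or for the remaining $S$-divergences. The latter include the density power divergences on which the test of Ghosh and Basu (2015) is based.

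In this paper we give that classification. It contains a new characterization of decomposable models: they are the only hierarchical models for which some outlier-discounting $S$-divergence always gives a unique fit. All proofs are in the Supplementary Material at the end of the paper.

## 2. Uniqueness of the Restricted Minimum $S$-Divergence Estimators (RMSDE)

For $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, put
$$A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\qquad p=A+B=1+\alpha .$$
On a finite set, the $S$-divergence of Ghosh et al. (2017) is
$$S(g,f)=S_{(\alpha,\lambda)}(g,f)=\sum_x\phi(g(x),f(x)),\qquad \phi(a,b)=\frac{b^p}{A}-\frac{p}{AB}a^Ab^B+\frac{a^p}{B},$$
with limits taken when $A=0$ or $B=0$. The case $\alpha=0$ gives the power divergences of Cressie and Read (1984). The case $\lambda=0$ gives the density power divergence (DPD) of Basu et al. (1998).

The cost of assigning no probability to an occupied cell is finite exactly when $B>0$. These are the members of the family that can discount an outlying cell.

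### 2.1. Log-Linear Restrictions and Estimating Equation

Let $\mathcal V$ be a finite set of variables, each with finitely many and at least two levels, and let $\mathcal X$ be the set of cells. A *table* is a probability vector on $\mathcal X$.

A generating class $\Delta=\{C_1,\dots,C_c\}$ is a family of subsets of $\mathcal V$, called generators, that cover $\mathcal V$ and of which none contains another. We assume $c\ge2$, which excludes only the saturated model. Let $\mathcal L$ be the span of the functions that depend only on the variables in one generator, and put
$$\mathcal M=\Big\{f>0:\ \sum f=1,\ \log f\in\mathcal L\Big\}.$$
In the notation of Ghosh and Basu (2015), the restrictions $h(\theta)=0$ say that the log cell probabilities are orthogonal to $\mathcal L^\perp$. The class $\Delta$ is *decomposable* if it can be ordered so that, for $j\ge2$, the set $R_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in a single earlier generator. We put $R_1=\emptyset$.

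A *fit* of $g$ is a minimizer of $S(g,\cdot)$ over the closure $\overline{\mathcal M}$. Every positive table has a fit, by compactness. The RMSDE is a fit of the table $r_n$ of relative frequencies.

For $A>0$ and $f\in\mathcal M$, write
$$\nu=f^p,\qquad m=g^Af^B,\qquad \Lambda=\sum(\nu-m).$$
Take $U\in\mathcal L$ with $E_fU=0$. Along $f_t\propto fe^{tU}$, the first two derivatives of $(A/p)S(g,f_t)$ at $t=0$ are $\sum(\nu-m)U$ and
$$Q(U)=\sum(p\nu-Bm-\Lambda f)\,U^2. \tag{1}$$
The estimating equation is therefore
$$\nu-m-\Lambda f\ \perp\ \mathcal L. \tag{2}$$
We consider the following two properties.

- **(U)** Every positive table has exactly one fit.
- **(U+)** Property (U) holds, and for every positive table the fit lies in $\mathcal M$, is the only root of (2) in $\mathcal M$, and has $Q$ positive definite.

### 2.2. Classification of the Tuning Parameters

**Theorem 2.1.** *Let $\Delta$ have $c\ge2$ generators. Property (U) holds for all numbers of levels if and only if one of the following is true:*

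*(a) $\alpha=0$ and $\lambda\ge0$;*

*(b) $\alpha=0$, $-1/c\le\lambda<0$, and $\Delta$ is decomposable;*

*(c) $0<\alpha<1$, $\lambda\ge\alpha/(1-\alpha)$, and the generators are pairwise disjoint.*

*In these cases (U+) holds. Moreover, (U) fails for every choice of the numbers of levels if $\alpha=0$ and neither (a) nor (b) is true, or if $B>0$ and $\Delta$ is not decomposable.*

Cases (a) and (c) have $B\le0$, so only (b) combines uniqueness with the discounting of outliers. Its threshold depends on the model only through the number of cliques, and not on their sizes or overlaps. For a non-decomposable model with $B>0$, the proof produces tables with several fits arbitrarily close to $\mathcal M$.

### 2.3. The Power Divergences under General Log-Linear Models

Case (b) comes from a criterion that is valid for any linear space $\mathcal L$ properly containing the constants. Let $f_\pi$ denote the maximum likelihood fit of a table $\pi$. It gives each $U\in\mathcal L$ the same mean as $\pi$ does. Define the *maximal overdispersion* of the model by
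$$\kappa=\sup\left\{\frac{\operatorname{Var}_\pi U}{\operatorname{Var}_{f_\pi}U}:\ \pi\text{ a positive table},\ U\in\mathcal L\text{ non-constant}\right\}.$$

**Theorem 2.2.** *Let $\alpha=0$ and $-1<\lambda<0$. For any such $\mathcal L$, property (U) holds if and only if $|\lambda|\kappa\le1$, and then (U+) holds.*

**Theorem 2.3.** *For a hierarchical model with any numbers of levels, $\kappa=c$ if $\Delta$ is decomposable, and $\kappa=\infty$ otherwise.*

### 2.4. The Effect of Table Size for $\alpha>0$

For $\alpha>0$ and decomposable $\Delta$, the counterexamples behind Theorem 2.1 use many levels. Smaller tables can behave better.

**Theorem 2.4.** *Let $\alpha>0$. Suppose that the generators are pairwise disjoint and that the marginal table of each has at most $d$ cells. If $cB\,d^{\alpha/2}\le1$, then (U+) holds.*

For the DPD this condition is nearly sharp in both $d$ and $c$.

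**Theorem 2.5.** *Let $\lambda=0$ and $0<\alpha\le1$.*

*(i) For independence in a $d\times d$ table, (U+) holds if $d\le(2\alpha)^{-2/\alpha}$, and (U) fails if $d\ge1+(5/\alpha)^{1+2/\alpha}$. Hence the smallest size $d^*(\alpha)$ at which (U) fails satisfies*
$$\log d^*(\alpha)\sim\frac2\alpha\log\frac1\alpha\qquad(\alpha\to0).$$

*(ii) For a decomposable model on binary variables, (U) fails if $\alpha>1/(c-1)$.*

For example, at $\alpha=1/4$ the restricted minimum DPD estimator under two-way independence is unique for all positive tables up to size $256\times256$. Under mutual independence of $c$ binary variables, (U) holds when $c\alpha2^{\alpha/2}\le1$ and fails when $(c-1)\alpha>1$. We do not determine the exact region of uniqueness for $\alpha>0$ at each fixed table size.

## 3. $S$-Divergence based Test (SDT) at a Fixed Alternative

Consider testing $\mathcal M$ against the saturated model, from a sample of size $n$ drawn from a positive table $g$. With probability tending to one $r_n$ is positive, and it is the unrestricted estimator. If $\tilde f_n$ is a measurable choice of the RMSDE, the SDT statistic is
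$$T_n=2n\,S_{(\gamma,\lambda')}(r_n,\tilde f_n).$$
The power approximation in Theorem 3.2 of Ghosh and Basu (2015) requires $\tilde f_n$ to converge to one point, and uses a centred normal limit for $T_n/(2n)$.

Let $\mathcal T$ be the set of fits of $g$. Put $\psi_f(x)=\partial_a\phi(g(x),f(x))$, and let $\xi\sim N(0,\operatorname{diag}(g)-gg^T)$.

**Theorem 3.1.** *(i) Under (U+), the fit $\tilde f(g)$ is a real analytic function of the positive table $g$. At every such $g$,*
$$\sqrt n\left\{\frac{T_n}{2n}-S_{(\gamma,\lambda')}(g,\tilde f(g))\right\}$$
*has a centred, possibly degenerate, normal limit.*

*(ii) If $g$ has more than one fit, no choice of $\tilde f_n$ converges in probability to a fixed table. If also $(\gamma,\lambda')=(\alpha,\lambda)$, then*
$$\sqrt n\left\{\frac{T_n}{2n}-\min_{\overline{\mathcal M}}S(g,\cdot)\right\}\ \xrightarrow{\ \mathcal D\ }\ \min_{f\in\mathcal T}\psi_f^T\xi,$$
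*and the limit has strictly negative mean.*

Thus Theorem 2.1 lists exactly the cases in which the premises of the power approximation hold at all positive alternatives, in tables of all sizes.

## 4. Example: Testing Independence in Small Tables

The Hellinger distance has $\alpha=0$ and $\lambda=-1/2$. By Theorem 2.1, it satisfies (U) exactly for the models with two generators.

For mutual independence of three binary variables, take count 36 in the cells $000$ and $111$, and count 1 in the other six cells. Write the fitted probabilities of level 0 as $\cos^2\vartheta_i$, with $\vartheta_i\in[0,\pi/2]$. A Hellinger fit maximizes
$$5\prod_i\cos\vartheta_i+5\prod_i\sin\vartheta_i+\prod_i(\cos\vartheta_i+\sin\vartheta_i).$$
Bounding each product by the mean of the cubes of its factors shows that the three angles agree at a maximum. With $y=\cos\vartheta+\sin\vartheta$, the objective is then $(15y-3y^3)/2$, which is maximal at $y^2=5/3$. There are therefore two fits, with common marginal probability $\frac12\pm\frac{\sqrt5}6$, about $0.873$ or $0.127$. All observed margins equal $1/2$.

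### 4.1. The $L_2$ Distance in a $3\times3$ Table

Let $\alpha=1$, and fit independence to
$$g=\frac14\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix}.$$
The objective is strictly convex in each margin separately. Hence the margins of a fit have the forms $(s,\frac{1-s}2,\frac{1-s}2)$ and $(t,\frac{1-t}2,\frac{1-t}2)$. With $y=3s-1$ and $z=3t-1$,
$$S(g,f)=\text{const}+\tfrac1{18}\big(y+z-\tfrac12\big)^2+\tfrac1{36}y^2z^2 .$$
The fits are $(\frac12,\frac14,\frac14)\otimes(\frac13,\frac13,\frac13)$ and its transpose. Non-uniqueness persists when $g$ is mixed with a small amount of the uniform table; see Section S.1.

## Supplementary Material

### S.1. Preliminaries

We have $b\,\partial_b\phi=\frac pA(b^p-a^Ab^B)$ and $a\,\partial_a\phi=\frac pB(a^p-a^Ab^B)$, read as limits when $A$ or $B$ vanishes. The following properties are immediate.

**(F1)** The map $\phi:(0,\infty)\times[0,\infty)\to[0,\infty]$ is continuous, is homogeneous of degree $p$, and vanishes only at $a=b$. As $b/a\to1$, $\phi(a,b)\sim\frac p2a^{p-2}(b-a)^2$. Further, $\phi(a,0)=a^p/B$ if $B>0$, and $\phi(a,0)=\infty$ otherwise.

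**(F2)** The function $\phi(a,1)$ decreases on $(0,1)$. Its limit at $0$ is $1/A$ if $A>0$, and $\infty$ otherwise. In particular, $\phi(a,b)\ge\phi(\frac12,1)\,b^p$ for $b\ge2a$.

Let $H$ denote entropy and $D$ the Kullback–Leibler divergence. We use the following standard results (Barndorff-Nielsen, 1978; Lauritzen, 1996; Geiger et al., 2006).

**(E1)** For each table $\pi$, exactly one $f_\pi\in\overline{\mathcal M}$ satisfies $E_{f_\pi}U=E_\pi U$ for all $U\in\mathcal L$. It is continuous in $\pi$, is positive when $\pi$ is, and is the unique minimizer of $D(\pi\|\cdot)$ on $\overline{\mathcal M}$. The minimum equals $H(f_\pi)-H(\pi)$.

**(E2)** The elements of $\overline{\mathcal M}$ are the conditional distributions $f(\cdot\mid F)$, where $f\in\mathcal M$ and $F$ is the nonempty zero set of a nonnegative $U\in\mathcal L$.

**(E3)** Join two variables when they share a generator. Then $\Delta$ is decomposable if and only if this graph is chordal and the generators are its maximal cliques. In that case the generators are the nodes of a *junction tree*, in which the nodes containing any given variable form a subtree, and
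$$H(f_\pi)=\sum_j\{H(\pi_{C_j})-H(\pi_{R_j})\}.$$

A *minimal non-face* is a set of variables that lies in no generator, although each of its proper subsets does. One exists because $c\ge2$. The generators are the maximal cliques exactly when all minimal non-faces have size two.

Our counterexamples use symmetry. If a group of permutations of $\mathcal X$ preserves $\mathcal M$ and $g$, then a unique fit of $g$ must be invariant. When $A,B>0$, the divergence is jointly continuous on all pairs of tables, so this argument also applies to an invariant table $g$ with zeros. Indeed, the invariant elements of $\overline{\mathcal M}$ form a compact set. If none of them is a fit of $g$, the same is true after $g$ is mixed with a sufficiently small amount of the uniform table, and (U) fails.

**Lemma S.1.** *If $B<1$, every fit of a positive table is positive, and hence is a root of (2).*

*Proof.* Here $A>0$. For $B\le0$ the claim follows from (F1).

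Let $0<B<1$, and let $f=f_0(\cdot\mid F)$ with $F=\{U=0\}\ne\mathcal X$ as in (E2). Scale $U$ so that its smallest positive value is 1, and take $f_t\propto f_0t^U$ with $t\downarrow0$. Then $f_t=f+O(t)$, and some cell outside $F$ has mass of exact order $t$. As $b\downarrow0$,
$$\phi(a,b)-\phi(a,0)\sim-\frac p{AB}a^Ab^B.$$
Hence $S(g,f_t)-S(g,f)\le-Ct^B+O(t)$ for some $C>0$, and this is negative for small $t$. ∎

### S.2. Two Obstructions Present at Every Table Size

**Lemma S.2.** *If $B>0$ and $\Delta$ is not decomposable, then (U) fails.*

*Proof.* Call two levels of each variable 0 and 1. By (E3), one of the following constructions is available.

- There is a minimal non-face $\{v_1,\dots,v_k\}$ with $k\ge3$. Let $F$ be the set of cells in which these variables lie in $\{0,1\}$ and all others equal 0.
- There is a chordless cycle $v_1,\dots,v_l$ with $l\ge4$. Put $k=3$. Let $F$ be the set of cells in which these variables lie in $\{0,1\}$, $x_{v_3}=\dots=x_{v_l}$, and all others equal 0.

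In both cases $F$ is identified with $\{0,1\}^k$ through $v_1,\dots,v_k$. It is the zero set of a sum of indicators belonging to $\mathcal L$. The restrictions of $\mathcal L$ to $F$ are the sums of functions of $k-1$ coordinates, which are the functions orthogonal to parity. Hence every $f\in\overline{\mathcal M}$ satisfies
$$\prod_{x\in F,\ x\text{ even}}f(x)=\prod_{x\in F,\ x\text{ odd}}f(x). \tag{3}$$
Relations of this kind for non-decomposable models appear in Geiger et al. (2006).

By (E2), every table with support $F$ that satisfies (3) lies in $\overline{\mathcal M}$. So does every table supported on a proper subset of the even cells. To see this, give the missing even cells mass $t$, give each odd cell the geometric mean of the even masses, normalize, and let $t\to0$.

Consider the flip that exchanges the levels 0 and 1 of both $v_1$ and $v_2$. It preserves $\mathcal M$, $F$ and parity. It exchanges the even cells $x'=(0,0,0,\dots,0)$ and $x''=(1,1,0,\dots,0)$. Call the other $K=2^{k-1}-2\ge2$ even cells *large*. Define a flip-invariant positive table $g$ as follows: $x'$ and $x''$ have mass $\epsilon$, every other cell of $\mathcal X$ that is not large has mass $\epsilon^2$, and the large cells share the remainder equally.

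Let $f^0\in\overline{\mathcal M}$ put mass $\epsilon$ on $x''$ and $(1-\epsilon)/K$ on each large cell. By (F1), as $\epsilon\to0$,
$$S(g,f^0)=\frac{\epsilon^p}B+\frac p2K^{1-p}\epsilon^2(1+o(1))+O(\epsilon^{2p})\le\Big(\frac32+o(1)\Big)\frac{\epsilon^p}B. \tag{4}$$
For the inequality, the second term is negligible if $p<2$, while $p=2$ forces $B=1$.

Suppose that $g$ has a unique fit $f$. By (4), $f$ tends to $1/K$ on the large cells. By (4) and (F2), $f=O(\epsilon)$ on the odd cells, of which there are at least four. Since $f(x')=f(x'')$, equation (3) gives $f(x')=O(\epsilon^2)$. Therefore
$$S(g,f)\ge2\phi(\epsilon,f(x'))=(2+o(1))\,\epsilon^p/B,$$
which contradicts (4) for small $\epsilon$. ∎

**Lemma S.3.** *If $A\le0$ and there is a minimal non-face of size two, then (U) fails.*

*Proof.* Here $B>0$. Define $F$ and the flip as above, with $k=2$. Equation (3) becomes $f_{00}f_{11}=f_{01}f_{10}$.

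Give every cell of $\mathcal X$ other than the cells $00$ and $11$ of $F$ mass $\delta$, and let these two share the remainder equally. A flip-invariant $f\in\overline{\mathcal M}$ has four equal entries on $F$. It therefore puts mass at least $1/2$ on the cells where $g=\delta$. By (F2), $S(g,f)\to\infty$ as $\delta\to0$, uniformly over invariant $f$. But the point mass at $00$ lies in $\overline{\mathcal M}$ and has bounded divergence. ∎

### S.3. Proof of Theorem 2.2

Here $B=|\lambda|\in(0,1)$, $A=1-B$, and $S(g,f)=(1-\sum g^Af^B)/(AB)$. We use the variational formula for the Rényi divergence (van Erven and Harremoës, 2014, Theorem 30), as Lapidoth and Pfister (2019) do for two-way independence. With $\pi^f=g^Af^B/\sum g^Af^B$,
$$AD(\pi\|g)+BD(\pi\|f)=D(\pi\|\pi^f)-\log\sum g^Af^B .$$
For fixed $f$, this is uniquely minimized at $\pi=\pi^f$. For fixed $\pi$, it is uniquely minimized over $\overline{\mathcal M}$ at $f=f_\pi$, with value
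$$\Phi_g(\pi)=\Phi(\pi)-AE_\pi\log g,\qquad \Phi(\pi)=BH(f_\pi)-H(\pi).$$
Thus $f\mapsto\pi^f$ is a bijection from the fits of $g$ to the minimizers of $\Phi_g$.

As a function of the mean parameter of $\mathcal M$, the entropy $H(f_\pi)$ has gradient equal to minus the natural parameter. Its Hessian is minus the inverse covariance matrix of the sufficient statistics. So at a positive $\pi$, the second derivative of $\Phi$ in the direction $\pi\zeta$, where $E_\pi\zeta=0$, is
$$E_\pi\zeta^2-B\max_U\frac{\operatorname{Cov}_\pi(U,\zeta)^2}{\operatorname{Var}_{f_\pi}U}, \tag{5}$$
the maximum being over non-constant $U\in\mathcal L$. Taking $\zeta=U-E_\pi U$ shows that
$$\Phi\text{ is convex on the positive tables}\ \Longrightarrow\ B\kappa\le1. \tag{6}$$

*Necessity.* Up to a constant, every affine function of $\pi$ equals $AE_\pi\log g$ for some positive table $g$. So (U) implies that $\Phi-\ell$ has a unique minimizer for every affine $\ell$.

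Let $\bar\Phi$ be the convex envelope of $\Phi$, and let $\ell$ support $\bar\Phi$ at a positive $\pi$. By continuity and Carathéodory's theorem, there is a finite convex combination $\pi=\sum t_i\pi_i$ with $t_i>0$ and $\bar\Phi(\pi)=\sum t_i\Phi(\pi_i)$. Since $\Phi\ge\ell$, every $\pi_i$ minimizes $\Phi-\ell$. They therefore all equal $\pi$, and $\Phi(\pi)=\bar\Phi(\pi)$. Now apply (6).

*Sufficiency.* Suppose $B\kappa\le1$. Fix a positive $\pi$ and a non-constant $U\in\mathcal L$. The tables $\pi_s=f_\pi+s(\pi-f_\pi)$ are positive on some interval $0\le s\le s_1$ with $s_1>1$, and all have likelihood fit $f_\pi$. The function
$$s\mapsto B\operatorname{Var}_{\pi_s}U-\operatorname{Var}_{f_\pi}U$$
is affine, negative at $0$, and nonpositive at $s_1$. Hence $B\operatorname{Var}_\pi U<\operatorname{Var}_{f_\pi}U$. By the Cauchy–Schwarz inequality, (5) is positive for $\zeta\neq0$. So $\Phi_g$ is strictly convex on the positive tables.

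If $f$ is a root of (2), then $f=f_\pi$ with $\pi=\pi^f$. Up to a constant, the gradient of $\Phi_g$ at $\pi$ is $\log\pi-B\log f_\pi-A\log g$, which is constant. So $\pi$ is a stationary point, and there is at most one root. Lemma S.1 gives (U). Finally, at the root,
$$Q(U)=\Big(\sum m\Big)\big(\operatorname{Var}_fU-B\operatorname{Var}_\pi U\big)>0,$$
which gives (U+). ∎

### S.4. Proof of Theorem 2.3

If $\Delta$ is not decomposable, Lemma S.2 and Theorem 2.2 give $B\kappa>1$ for all $B\in(0,1)$. Hence $\kappa=\infty$.

Let $\Delta$ be decomposable. By (E3),
$$cH(\pi)-H(f_\pi)=\sum_j\{H(\pi)-H(\pi_{C_j})\}+\sum_jH(\pi_{R_j}).$$
This is a sum of conditional entropies and marginal entropies, so it is concave. Thus $\Phi$ is convex at $B=1/c$, and (6) gives $\kappa\le c$.

For the lower bound, we first show that the symmetric difference of two or more distinct generators lies in no generator. Take the smallest subtree of the junction tree containing them. It has two distinct leaves, and both are among the chosen generators. Each of these leaves contains a variable that is absent from its neighbour in the subtree. By the junction property, this variable occurs only on the leaf's side of the edge joining the two. Both variables therefore belong to the symmetric difference. The two sides are disjoint, so no generator contains both variables.

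Now call two levels of each variable $\pm1$, and put $\chi_j(x)=\prod_{v\in C_j}x_v$ on the cube $\{\pm1\}^{\mathcal V}$. Let $u$ be uniform on the cube, and let $\pi$ be uniform on the subgroup
$$G=\{x:\chi_1(x)=\dots=\chi_c(x)\}. \tag{7}$$
A character $\prod_{v\in T}x_v$ has nonzero mean under $\pi$ only if $T$ is the symmetric difference of an even number of distinct generators. By the preceding paragraph, no nonempty subset of a generator has this form. So $\pi$ and $u$ have the same margins on every generator. Since $u\in\overline{\mathcal M}$, we get $f_\pi=u$.

The function $U=\sum_j\chi_j$ extends to an element of $\mathcal L$. It has variance $c$ under $u$. Under $\pi$ it equals $c\chi_1$ and has variance $c^2$. Approximating $\pi$ by positive tables and using (E1) gives $\kappa\ge c$. ∎

### S.5. Proof of Theorem 2.4

Treat each generator as one variable, so that $f=f_1\otimes\dots\otimes f_c$. A subscript $j$ on a measure denotes its $j$th margin. The hypothesis gives $B\le1/2$ and $A>0$. Put $B_+=\max(B,0)$, so that $cB_+d^{\alpha/2}\le1$.

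*Step 1: $Q$ is positive definite at every root.* Put $Z=\sum\nu$, $q=\nu/Z$ and $\rho=\Lambda/Z$. Then $q$ is a product table with $q_j\propto f_j^p$. By (2), the positive measure $\bar m=m/Z$ has mass $1-\rho$ and margins $q_j-\rho f_j$.

Write a nonzero centred $U\in\mathcal L$ as $\sum_jU_j(x_j)$ with $E_{f_j}U_j=0$. Put
$$e_j=E_{q_j}U_j,\qquad e=\sum_je_j,\qquad\sigma_j^2=\operatorname{Var}_{q_j}U_j,\qquad\tau_j^2=\operatorname{Var}_{f_j}U_j .$$
The inequality $\operatorname{Var}U\le c\sum_j\operatorname{Var}U_j$, applied under $\bar m/(1-\rho)$, gives
$$\sum\bar mU^2\le c\sum_j(\sigma_j^2-\rho\tau_j^2)+e^2-\frac\rho{1-\rho}\Big(c\sum_je_j^2-e^2\Big).$$
By (1),
$$Q(U)/Z=p\Big(\sum_j\sigma_j^2+e^2\Big)-\rho\sum_j\tau_j^2-B\sum\bar mU^2.$$
Replace $B$ by $B_+$, insert the preceding bound, and drop the nonnegative term $(p-B_+)e^2$. This yields
$$\frac{Q(U)}Z\ge\alpha\sum_j\sigma_j^2+(1-cB_+)\sum_j(\sigma_j^2-\rho\tau_j^2)+\frac{B_+\rho}{1-\rho}\Big(c\sum_je_j^2-e^2\Big). \tag{8}$$
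If $\rho\ge0$, then $q_j\ge\rho f_j$ implies $\sigma_j^2\ge\rho\tau_j^2$. All three terms in (8) are then nonnegative, and the first is positive.

For $\rho<0$ we use the inequality of Nishiyama (2020) between means, variances and the Hellinger affinity. It has a short proof here. Let $\vartheta$ be the angle between the unit vectors $\sqrt{q_j}$ and $\sqrt{f_j}$. Then
$$e_j\cos\vartheta=\big\langle\sqrt{q_j},\,U_j\sqrt{f_j}\big\rangle-\big\langle(U_j-e_j)\sqrt{q_j},\,\sqrt{f_j}\big\rangle .$$
Since $U_j\sqrt{f_j}\perp\sqrt{f_j}$ and $(U_j-e_j)\sqrt{q_j}\perp\sqrt{q_j}$, we get $|e_j|\le(\sigma_j+\tau_j)\tan\vartheta$. Also
$$\cos^2\vartheta=\frac{(\sum f_j^{1+\alpha/2})^2}{\sum f_j^{1+\alpha}}\ge\sum f_j^{1+\alpha/2}\ge d^{-\alpha/2},$$
where the sums run over the levels of variable $j$. By the Cauchy–Schwarz inequality,
$$e_j^2\le(d^{\alpha/2}-1)\,\frac{1+|\rho|}{|\rho|}\,\big(\sigma_j^2+|\rho|\tau_j^2\big).$$
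Substitution in (8) gives
$$\frac{Q(U)}Z\ge\alpha\sum_j\sigma_j^2+\big(1-cB_+d^{\alpha/2}\big)\sum_j\big(\sigma_j^2+|\rho|\tau_j^2\big)>0 .$$

*Step 2: there is only one root.* On $\mathcal M$, consider the flow $\dot f_j=m_j-\nu_j+\Lambda f_j$. Its equilibria are the roots of (2), and along it
$$\frac Ap\,\dot S=-\sum_{j,i}\frac{\dot f_j(i)^2}{f_j(i)}.$$
For small $\eta>0$, let $\mathcal M_\eta$ be the compact connected set on which all $f_j(i)\ge\eta$. Put $R=(\max g/\min g)^A$. At a point of $\mathcal M_\eta$ with $f_j(i)=\eta$, we have
$$\frac{m_j(i)}{\sum m}\ge\frac{\eta^B}{R\sum_lf_j(l)^B}\ge\frac{\eta^{B_+}}{Rd},\qquad\sum m\ge(\min g)^A,\qquad\nu_j(i)\le\eta .$$
It follows that, for all small $\eta$,
$$\dot f_j(i)\ge\Big(\sum m\Big)\Big(\frac{\eta^{B_+}}{Rd}-\eta\Big)-\eta>0.$$
So $\mathcal M_\eta$ is forward invariant.

By Step 1, the equilibria in $\mathcal M_\eta$ are finite in number and are strict local minima of $S$. Since $S$ decreases strictly away from them, every trajectory converges to one of them, and each has an open basin of attraction. These basins partition the connected set $\mathcal M_\eta$, so there is only one. Any two roots lie in a common $\mathcal M_\eta$ with $\eta$ small. Lemma S.1 completes the proof. ∎

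### S.6. Proof of Theorem 2.1

*Sufficiency.* In case (a), $B\le0$. At every $f\in\mathcal M$ and for every nonzero centred $U$,
$$Q(U)=\Big(\sum m\Big)E_fU^2-B\sum mU^2>0.$$
So $S$ is strictly convex in the natural parameter, and Lemma S.1 gives (U+). Case (b) follows from Theorems 2.2 and 2.3. Case (c) is Theorem 2.4 with $B\le0$.

*Failure at every table size.* Lemma S.2 covers all non-decomposable models with $B>0$. For decomposable models with $\alpha=0$, Theorems 2.2 and 2.3 cover $-1<\lambda<-1/c$, and Lemma S.3 covers $\lambda\le-1$.

Two cases with $\alpha>0$ remain. For $N\subseteq\mathcal V$, the *induced model* on $N$ is the hierarchical model generated by the sets $C_j\cap N$.

**Lemma S.4.** *Suppose that (U) holds for $\Delta$ for all numbers of levels. Give the variables in $N$ any levels, and let $w(y)=\prod_{v\in N}w_v(y_v)$ with positive rational factors. Then, for every positive table $g$ on these variables,*
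$$S_w(g,f)=\sum_yw(y)^{-\alpha}\phi(g(y),f(y))$$
*has a unique minimizer over the closure of the induced model.*

*Proof.* After rescaling, the weights are integers. Split level $i$ of $v\in N$ into $w_v(i)$ sublevels, and give each variable outside $N$ two levels. Spread the mass of each original cell equally over the corresponding new cells. By homogeneity, the divergence between the spread tables is $2^{-\alpha|\mathcal V\setminus N|}S_w$.

Spreading maps the closed induced model onto the set of elements of $\overline{\mathcal M}$ that are invariant under permutations of sublevels and of the outside levels. Indeed, spreading changes the log probabilities only by main effects, so its image lies in this set. Conversely, approximate an invariant element by members of $\mathcal M$. Restrict them to one sublevel of each level and to fixed values outside $N$, multiply by $w$, and normalize. The results lie in the induced model and converge to the aggregated table.

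The unique fit of the spread of $g$ is invariant, which proves the lemma. ∎

Assume now that (U) holds for all numbers of levels. We derive a contradiction in each remaining case.

*The case $\alpha>0$, $B>0$, with $\Delta$ decomposable.* Take a minimal non-face $N$ of size two. Its induced model is independence. Give both variables the levels $0,1$, with weights $1,W$. Put
$$g_{00}=1/W,\qquad g_{01}=g_{10}=g_{11}=a=(1-1/W)/3,$$
and let $W\to\infty$ through the integers.

The product table with $f_{01}=a$ and $f_{11}=1-a$ has
$$W^\alpha S_w=\frac1{BW}+\frac{a^p}B+W^{-\alpha}\phi(a,1-a)\longrightarrow\frac{3^{-p}}B .$$
Hence the minimizer has $\phi(1/W,f_{00})\to0$, and $f_{00}\to0$ by (F2). Being unique, it is symmetric under transposition. So $f_{01}^2=f_{10}^2=f_{00}f_{11}\to0$. It follows that the minimizer has $\liminf W^\alpha S_w\ge2\cdot3^{-p}/B$, a contradiction.

*The case $\alpha>0$, $B\le0$, with two generators overlapping.* Here $A>0$ and $p<2$. There is a set $N=\{1,\dots,k\}$, $k\ge3$, of one of the following types:

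1. $N$ is a minimal non-face;
2. $k=3$, and the induced generators are $\{1,3\}$ and $\{2,3\}$.

Indeed, if no set of the first type exists, the generators are the maximal cliques. The union of two overlapping ones then contains a non-adjacent pair. This pair and a variable common to both cliques form a set of the second type.

Choose levels and weights as follows.

| Variable | Levels | Weights |
|---|---|---|
| $1,\ 2$ | $0,\ 1$ | $1,\ W$ |
| $3$ | $*,\ 1,\ 2$ | $W^{-2},\ 1,\ 1$ |
| $4,\dots,k$ | $*,\ 1$ | $W^{-2},\ 1$ |

Each value of $(y_3,\dots,y_k)$ determines a $2\times2$ slice. Exactly two slices have no coordinate equal to $*$. Call these *free*, and call the others *starred*. All starred cells, and the two free cells $00$, have weight at most 1.

For both types of $N$, a positive table with odds ratio 1 in every slice belongs to the induced model. Conversely, take a positive member of the induced model. For type 2, all its odds ratios are 1. For type 1, the parity relation (3) on a binary subcube expresses the log odds ratio of each free slice as a signed sum of those of starred slices.

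Let $g$ spread mass $1/2$ uniformly over the starred cells. In each free slice, put $g_{00}=g_{01}=g_{10}=\epsilon$ and $g_{11}=\frac14-3\epsilon$.

A nonnegative slice of mass $s>\epsilon$ with $f_{00}=\epsilon$, $f_{01}=f_{10}$ and $f_{00}f_{11}=f_{01}^2$ is uniquely determined, and it has $f_{01}=\sqrt{\epsilon s}-\epsilon$. Put
$$J(s)=2\phi(\epsilon,\sqrt{\epsilon s}-\epsilon).$$
By (F2), $J(s)\sim(2/A)(\epsilon s)^{p/2}$ as $\epsilon\to0$. Since $s^{p/2}$ is strictly concave, we may fix $\epsilon$ so small that
$$J(\tfrac18)+J(\tfrac38)<2J(\tfrac14). \tag{9}$$

Let $W\to\infty$. Take $f=g$ on the starred cells, and take free slices of the above form with masses $1/8$ and $3/8$. This table is in the induced model and has $W^\alpha S_w\to J(\frac18)+J(\frac38)$.

The minimizer therefore has $S_w\to0$, so it converges to $g$ on all cells of weight at most 1. It is positive, since $B\le0$. Its odds ratios tend to 1 in the starred slices, and hence in the free slices. Being unique, it is invariant under exchange of variables 1 and 2, and under exchange of the levels 1 and 2 of variable 3. So each of its free slices converges to the slice of the above form with mass $1/4$. The minimizer thus has $\liminf W^\alpha S_w\ge2J(\frac14)$, which contradicts (9). ∎

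### S.7. Proof of Theorem 2.5

Here $A=1$ and $B=\alpha$. By Section S.1, we may use invariant tables with zeros. Formulas (1) and (2) remain valid for them.

*(i)* The positive statement is Theorem 2.4 with $c=2$.

For the negative statement, label the levels $0,1,\dots,W$, where $W=d-1\ge(5/\alpha)^{1+2/\alpha}$. Let $g$ be uniform on the $2W$ cells $(0,j)$ and $(j,0)$ with $j\ge1$. It is invariant under transposition and under permutations of the nonzero levels. An invariant product table has both margins equal to $(s,\frac{1-s}W,\dots,\frac{1-s}W)$. Up to a constant, its divergence is
$$Y(s)^2-\frac p\alpha\Big\{\frac{s(1-s)}W\Big\}^\alpha,\qquad Y(s)=s^p+W^{-\alpha}(1-s)^p .$$

Suppose that such a table is a fit. Since $Y'(0)<0<Y'(1)$, it has $0<s<1$, and so it satisfies (2). Put
$$q=\frac{s^p}{Y(s)},\qquad Z=\sum\nu=Y(s)^2,\qquad \omega=\frac{\sum m}Z.$$
These definitions, and the row-0 margin of (2), give
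$$\frac q{1-q}=W^\alpha\Big(\frac s{1-s}\Big)^p,\qquad\omega=\frac{q(1-q)}{s(1-s)},\qquad q-s=\omega\Big(\frac12-s\Big). \tag{10}$$
If $s\ge1/2$, the first relation gives $q>s$ and the third gives $q\le s$. Hence $s<1/2$ and $q>s$. If $q<1/2$, the second relation gives $\omega>1$ and the third gives $\omega<1$. Hence $q\ge1/2$ and $\omega\ge1$.

The second relation now gives $q\le1-s$, and then the third gives $\omega\le2$. The first relation and $q\le1-s$ give
$$s\le W^{-\alpha/(2+\alpha)}\le\alpha/5.$$
For $U=1\{x_1=0\}-1\{x_2=0\}$, formula (1) yields
$$Q(U)/Z=2s(1-s)(p\omega+\omega-1)-\alpha\omega<\omega(5s-\alpha)\le0 .$$
So no invariant table is a fit, and (U) fails.

*(ii)* Let $g$ be uniform on the group $G$ in (7). It is invariant under multiplication by elements of $G$. By Section S.4, $G$ projects onto $\{\pm1\}^{C_j}$ for each $j$. An invariant element of $\overline{\mathcal M}$ therefore has uniform margins on all generators, and it equals $u$ by (E1).

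At $f=u$ we have $\nu=Zu$, $m=Zg$ and $\Lambda=0$, where $Z=|\mathcal X|^{-\alpha}$. For $U=\sum_j\chi_j$, this gives $Q(U)=Z(pc-\alpha c^2)$. This is negative when $\alpha(c-1)>1$, so $u$ is not a fit. ∎

### S.8. Proof of Theorem 3.1

*(i)* Equation (2) is analytic, and its only root has a nonsingular Hessian. The implicit function theorem shows that $\tilde f$ is analytic. The delta method gives the limit.

*(ii)* We follow the standard argument for optimal values (Shapiro, 1991). Choose a compact set containing the fits of all tables near $g$. If $B>0$, take $\overline{\mathcal M}$. If $B\le0$, (F1) allows a compact subset of $\mathcal M$. On this set $\psi_f$ is continuous, and uniformly in $f$,
$$S(r,f)=S(g,f)+\psi_f^T(r-g)+O(\|r-g\|^2).$$
In particular, the distance from $\tilde f_n$ to $\mathcal T$ tends to zero in probability. With $\xi_n=\sqrt n(r_n-g)$ and $s_0=\min_{\overline{\mathcal M}}S(g,\cdot)$,
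$$\psi_{\tilde f_n}^T\xi_n+o_P(1)\le\sqrt n\{S(r_n,\tilde f_n)-s_0\}\le\min_{f\in\mathcal T}\psi_f^T\xi_n+o_P(1). \tag{11}$$
The left side is at least $\min_{f\in\mathcal T}\psi_f^T\xi_n+o_P(1)$. This proves the limit law.

Let $f$ and $f'$ be distinct fits. Then $f-f'$ takes both signs. Since $\psi_f(x)$ is strictly decreasing in $f(x)$, so does $\psi_f-\psi_{f'}$. Therefore $(\psi_f-\psi_{f'})^T\xi$ is a non-degenerate centred normal variable. The mean of the limit is at most
$$-\tfrac12E\big|(\psi_f-\psi_{f'})^T\xi\big|<0.$$

Finally, suppose that $\tilde f_n$ converges in probability to a table $f$. Then $f\in\mathcal T$. For any other fit $f'$, (11) gives $(\psi_f-\psi_{f'})^T\xi_n\le o_P(1)$. This contradicts the non-degenerate centred normal limit. ∎
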